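# Learning to Recall in T Gradient Steps: Early-Phase Capacity Is $d^{\Theta(\log^2 T)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

A transformer with $d$-dimensional random embeddings can hold far more than $d^2$ facts in a wide MLP. Vural, Bietti, Soltanolkotabi and Wu show that one gradient step stores the facts once attention has found the relevant token. Their guarantee stops at $d^2$ facts unless low Hermite coefficients of the activation vanish, and they conjecture that longer training relaxes this requirement. We determine how far it can be relaxed in the early phase of training.

For generic polynomial activations and normalized embeddings, we construct step sizes with which gradient descent on the cross-entropy loss stores $d^\kappa$ facts at nearly optimal width. It takes $\exp((\sqrt8+o(1))\sqrt\kappa)$ steps, independently of $d$. We then prove that $\exp((2-o(1))\sqrt\kappa)$ steps are necessary, however wide the MLP and however the step sizes are chosen. The lower bound assumes inverse-polynomial gradient noise and predictions that stay diffuse until the last step. Our construction works under both conditions, so $T$ such steps store $d^{\Theta(\log^2T)}$ facts.

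## 1 Introduction

Language models keep many facts in their weights, and associative memories give a tractable model of this ability. With random, non-orthogonal embeddings of dimension $d$, an MLP of width $m$ can represent about $md$ facts [NLB25]. Much less is known about how quickly training reaches this capacity.

Vural, Bietti, Soltanolkotabi and Wu [VBSW26] study a one-layer transformer trained by three gradient steps. Two steps teach attention to find a marked token, and the third stores all $V$ facts. Besides $md\gtrsim V$, their Assumption 3 requires
$$V\lesssim d^{k_\star+1},$$
where $k_\star$ is the first positive degree at which the activation has a nonzero Hermite coefficient. A generic activation has $k_\star=1$. The guarantee is then $d^2$ facts at every width, which attention achieves without any MLP. The authors conjecture that their conditions on the activation can be relaxed by training longer, and they leave open how capacity evolves during training. This leads to our question.

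> *How many facts can $T$ gradient steps store when the activation has not been tailored to the number of facts?*

### 1.1 Our Contributions

We study the storage stage of their model, with the exact cross-entropy loss and finite width. Write $V=d^\kappa$.

- **A constant number of steps suffices.** For generic activations, the Hermite condition can be dropped at the cost of a number of steps independent of $d$. Only $Vd^{\varepsilon}$ trainable parameters are needed. With normalized embeddings, the number of steps is at most $\exp((\sqrt8+o(1))\sqrt\kappa)$ (Theorem 1).
- **The growth in $\kappa$ is unavoidable.** Under gradient noise $d^{-\nu}$, for any fixed $\nu\ge1$, every early-phase run needs $\exp((2-o(1))\sqrt\kappa)$ steps. Extra width and adaptive step sizes do not help (Theorem 2).

The capacity exponent therefore lies asymptotically between $\frac18\log^2T$ and $\frac14\log^2T$.

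### 1.2 Related Work

**Associative memories and storage capacity.** Near-optimal fact-storing MLPs are constructed in [NLB25, G+26], and sharp thresholds for linear memories are studied in [GGM26, B+26]. These works do not give capacity as a function of the number of steps. Kim et al. [K+26] do so for linear memories with power-law frequencies. Their multi-step analysis uses a thresholded approximation of the gradient, and their model holds at most about $d^2$ facts. The closest work is [VBSW26], whose storage stage is a single step.

**Learning dynamics with several scales.** The clustered spectrum of high-dimensional kernels is well known [GMMM21], as is the staged gradient flow it causes [GMY22]. Choosing step sizes as reciprocals of eigenvalues is classical.

We borrow the interleaving of long and short steps from Kelner et al. [K+22], who also stress that the order matters in finite precision. They treat non-interacting components, their step count would grow with $d$ here, and their lower bound is for worst-case objectives. In our problem the softmax couples the scales, and the lower bound concerns the random instance itself. Its proof adapts the two-trajectory coupling of [J+17] and uses the small-ball method [M15].

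## 2 Problem Setting

**Notation.** We let $d\to\infty$ with $\kappa,\mu,\nu,\phi,T$ fixed. Constants may depend on these. The symbol $o_\kappa(1)$ refers to the subsequent limit $\kappa\to\infty$. We write $\lesssim$ for inequality up to powers of $\log d$, $\asymp$ for equality up to constants, and "w.h.p." for probability $1-o(1)$. The softmax is $\sigma$. For a matrix with $V$ columns, $|A|=\|A\|_F/\sqrt V$, and $\|A\|_{\max}$ is its largest absolute entry.

**Problem setup.** In [VBSW26], a sequence contains one marked token $x\in[V]$, and the label is a fixed permutation of $x$. By symmetry we take the permutation to be the identity.

We begin at the ideal outcome of their first two steps: attention returns the embedding $z_x$ exactly, and the value matrix is zero. The sequence length then plays no role. We train on one example per fact, which is equivalent to using the population loss. A sample of size $2V\log V$ contains such a set w.h.p.

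**Transformer architecture.** The unembeddings $u_x\sim\mathcal N(0,I_d/d)$ are the columns of $U$. The frozen matrix $W\in\mathbb R^{m\times d}$ has standard Gaussian entries. We consider two laws for the embeddings.

- In the *Gaussian model*, $z_x\sim\mathcal N(0,I_d/d)$, as in [VBSW26].
- In the *normalized model*, $z_x$ is uniform on the unit sphere. This amounts to normalizing the input of the MLP.

All these variables are independent. Put
$$\varphi_x=m^{-1/2}\phi(Wz_x),\qquad \Phi=[\varphi_1,\dots,\varphi_V],\qquad K=\Phi^\top\Phi .$$
A value matrix $M\in\mathbb R^{d\times m}$ gives the logits $dU^\top M\varphi_x$. The factors $d$ and $m^{-1/2}$ only rescale $M$.

**Training algorithm.** The loss is $\mathcal L(M)=-\frac1d\sum_x\log\sigma(dU^\top M\varphi_x)_x$. From $M_0=0$ we run
$$M_{t+1}=M_t-\eta_t\big(\nabla\mathcal L(M_t)-\varsigma\,\Xi_t\big),\qquad t=0,\dots,T-1,$$
where the $\Xi_t$ have independent standard Gaussian entries. Exact gradient descent is $\varsigma=0$.

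Define $F_t=M_t\Phi$ and $\Psi(f)=U\sigma(dU^\top f)$, applied to matrices column by column. The iteration becomes
$$F_{t+1}=F_t+\eta_tH_t,\qquad H_t=R_tK+\varsigma\,\Xi_t\Phi,\qquad R_t=U-\Psi(F_t).\tag{1}$$

**Network prediction and storage.** Accuracy is the fraction of tokens whose correct logit is strictly the largest. A run is *early-phase* if no predicted probability exceeds $d^{-8}$ at $M_0,\dots,M_{T-1}$. The last step is unrestricted. For large $\kappa$ this is much weaker than the near-uniformity used in [VBSW26], since the uniform probability is $d^{-\kappa}$.

## 3 Main Results

### 3.1 Technical Assumptions

**Assumption 1.**

- **Parameter range:** $V=\lceil d^\kappa\rceil$ and $m=\lceil d^\mu\rceil$, with $\kappa>2$ not an integer and $\mu>\kappa-1$. In the Gaussian model we exclude finitely many further values of $\kappa$, specified in Appendix A.1.
- **Generic activation:** $\phi$ is a polynomial whose normalized Hermite coefficients $c_0,\dots,c_{\lfloor\kappa\rfloor}$ are nonzero.

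For example, $\phi(t)=(1+t)^p$ with $p>\kappa$ qualifies. All these activations have $k_\star=1$.

### 3.2 Learnability Statement

**Theorem 1.** *Under Assumption 1, there are an integer $T$, depending only on $\kappa$ and $\phi$, and deterministic step sizes with the following property. For any $0\le\varsigma\le1/d$, w.h.p. all logits at $M_0,\dots,M_{T-1}$ are $o(1)$, and $M_T$ has accuracy $1$. In the normalized model, $T$ depends only on $\kappa$, and*
$$\log T\le(1+o_\kappa(1))\sqrt{8\kappa}.$$

The same bound on $T$ holds in the Gaussian model for $\phi(t)=t^p+t^{p-1}$ with $p>\kappa$.

### 3.3 Computational Lower Bound

**Theorem 2.** *Let Assumption 1 hold with $\kappa>8$, in either model. Let each $\eta_t\ge0$ be any function of the embeddings, $U$, $W$ and $\Xi_0,\dots,\Xi_t$. There is $\varepsilon_0>0$, depending only on $\deg\phi$, such that the following hold.*

*(a) Let $\varsigma=d^{-\nu}$ with $\nu\ge1$, and suppose*
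$$\log T<2\sqrt\kappa-C_\nu\log\kappa,$$
*where $C_\nu$ depends only on $\nu$. Then the probability that the run is early-phase and ends with accuracy at least $1-\varepsilon_0$ tends to zero.*

*(b) Let $\varsigma=0$ and $T\le\kappa-6$. Then the probability that all logits before the last step lie in $[-1,1]$ and the run ends with accuracy at least $1-\varepsilon_0$ tends to zero.*

The entries of the initial gradient have size about $\sqrt{V/(md)}$. At nearly optimal width, the noise in (a) is thus a relative error of about $d^{-\nu}$, and $\nu$ may be arbitrarily large.

## 4 Implications

**Corollary 1.** *In the normalized model with $\varsigma=d^{-\nu}$, $\nu\ge1$, let $T_\star$ be the least number of steps for which some step-size rule gives, w.h.p., an early-phase run of accuracy $1-o(1)$. Uniformly over $\mu$ and $\phi$ satisfying Assumption 1,*
$$\big(\tfrac18-o_\kappa(1)\big)\log^2T_\star\;\le\;\kappa\;\le\;\big(\tfrac14+o_\kappa(1)\big)\log^2T_\star .$$

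This follows by combining Theorems 1 and 2(a). We note three consequences.

- **The Hermite condition can be traded for steps.** This confirms that part of the conjecture in [VBSW26]. However, no fixed number of early-phase steps works for every $\kappa$.
- **Seven steps already pass $d^2$.** Take $\kappa=2.9$ in the normalized model, and let $\Lambda_0\asymp V$ and $\Lambda_1\asymp V/d$ be the two largest distinct population eigenvalues of $K$. Our step sizes are $\Lambda_0^{-1},\Lambda_1^{-1},\Lambda_0^{-1},\Lambda_0^{-1},\Lambda_1^{-1},\Lambda_0^{-1},1$.
- **Unstable steps are necessary.** By Lemma 8, a successful early-phase run of bounded length has a non-final step larger than $d^{-4}$. The classical stability threshold is $2/\|K\|\asymp d^{-\kappa}$.

## 5 Proof Overview

This section gives intuition. Complete proofs are in the appendices.

**Interference.** Harmonics of degree $k$ give $K$ a cluster of eigenvalues of order $d^i$, where $i=\kappa-k$ is the cluster's *level*. One step outputs roughly $UK$. The small eigenvalues supply the signal $u_x$, while level $i$ perturbs the logits by a relative amount $d^{(i-1)/2}$. Every level above $1$ must therefore be removed from the residual before the last step.

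**The cascade.** A step tuned to level $i$ shrinks that component by about $d^{-i/2}$, but multiplies each higher level $j$ by $d^{j-i}$. Let $n_i$ count the steps tuned to $i$. Level $i$ is amplified in total by $d^{A(i)}$, where $A(i)=\sum_{j<i}n_j(i-j)$. The second difference of $A$ is $n_i$. Balancing contraction against amplification gives $A''\approx2A/i$, whose solution grows like $e^{\sqrt{8i}}$.

**The softmax.** The nonlinearity leaks error between levels, so the order of the steps matters. We give an order in which the leak never exceeds the error already accounted for.

**The lower bound.** Gradient noise refills each level at every step. We show that the nonlinearity cannot cancel it, because the higher levels have too few dimensions. Consequently level $i$ can be amplified by at most $d^{i+\nu}$ between two steps tuned to it. This gives roughly $A''\ge A/(i+\nu)$, and hence growth like $e^{2\sqrt i}$.

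## 6 Conclusion

For generic activations and normalized embeddings, the capacity of noisy early-phase gradient descent is $d^{\Theta(\log^2T)}$. A factor of two remains between the constants. Our lower bound does not cover momentum or runs that saturate the softmax early, and without noise we prove only the weaker Theorem 2(b). For unnormalized embeddings and arbitrary generic $\phi$, the optimal step count is finite, but its growth remains open.

## A Preliminaries

We use the matrix Bernstein and Chernoff inequalities [T12] and two other standard facts.

- **Hypercontractivity** (see [B92] for the sphere). A polynomial $X$ of degree $p$ in independent Gaussian or spherical vectors satisfies $\|X\|_q\le(q-1)^{p/2}\|X\|_2$ for $q\ge2$.
- **The relative VC bound** [V98]. Take $V$ i.i.d. points and a class of VC dimension $n$. W.h.p., every set in the class with expected count $N$ contains $N\pm C(\sqrt{Nn\log V}+n\log V)$ points.

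Also, w.h.p. $|\|u_x\|^2-1|\lesssim d^{-1/2}$ for all $x$, and all singular values of $U$ are $(1+o(1))\sqrt{V/d}$.

### A.1 The spectrum of the kernel

Write $z=r\hat z$ and $w=\sqrt d\,r'\hat w$ with $\hat z,\hat w$ unit vectors. Let $Y_k$ list the $p_k\asymp d^k$ orthonormal spherical harmonics of degree $k$. The Gegenbauer expansion (see [GMMM21]) reads
$$\phi(w^\top z)=\sum_{k\le\deg\phi}\xi_k(rr')\,p_k^{-1/2}\langle Y_k(\hat z),Y_k(\hat w)\rangle .$$
Each $\xi_k$ is a polynomial whose coefficients converge as $d\to\infty$, and $\xi_k(1)\to c_k$. The radial operator $\mathcal R_k$ with kernel $\xi_k(rr')$ has bounded rank. Since $r,r'$ concentrate at $1$, we have $\|\mathcal R_k\|\to|c_k|$.

The *population eigenvalues* are those of the kernel $V\,\mathbb E_w[\phi(w^\top z)\phi(w^\top z')]$. Degree $k$ contributes $V/p_k$ times each squared singular value of $\mathcal R_k$, with multiplicity $p_k$. The largest of these, $\Lambda_k$, is $O(d^{\kappa-k})$, and $\Lambda_k\asymp d^{\kappa-k}$ for $k<\kappa$.

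In the normalized model $r=1$, so $\mathcal R_k$ has rank at most one. The same holds for $\phi(t)=t^p+t^{p-1}$, since each $\xi_k$ is then a monomial. We call these the *rank-one cases*.

In the Gaussian model, consider the functions $\|z\|^{2l}Y(z)$ with $Y$ a fixed homogeneous harmonic polynomial. The kernel, divided by $V$, acts on them by a matrix whose entries are rational in $d$. Its eigenvalues are algebraic functions of $d$. Hence each nonzero population eigenvalue is $\asymp d^{\kappa-s}$, with $s$ in a finite set determined by $\phi$. Assumption 1 excludes the values $\kappa=s+1$.

A *cluster* $a$ consists of a degree and a radial singular value whose population eigenvalue satisfies $\lambda_a\asymp d^{i_a}$ with $i_a>1$. There are boundedly many clusters. Set
$$\iota=\min_ai_a>1,\qquad h_a=\frac{i_a-1}2\le h_\star=\frac{\kappa-1}2 .$$
Fix $\beta\in(0,1)$ with $\beta\ge\kappa-\mu$ such that all other population eigenvalues are $O(d^\beta)$.

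Match the eigenvalues of $K$ to the population eigenvalues in decreasing order. Let $P_a$ project onto the eigenvectors matched to $a$, and put $P_+=\sum_aP_a$ and $P_-=I-P_+$. These projectors are independent of $U$. Let $\Phi_>$ be the part of $\Phi$ from degrees $k\ge\lfloor\kappa\rfloor$. Finally, put $\tau=\sum_{k\ge\lfloor\kappa\rfloor}\xi_k(1)^2\asymp1$.

**Lemma 1.** *Let $v_1,\dots,v_n$ be i.i.d. vectors whose coordinates are bounded-degree polynomials in a Gaussian or spherical vector, with $\mathbb E\|v_1\|^2\le B$. Let $n$ and the dimension be polynomial in $d$. Put $S=\sum_lv_lv_l^\top$ and $\Sigma=\mathbb ES$. W.h.p., $|\lambda_j(S)^{1/2}-\lambda_j(\Sigma)^{1/2}|\lesssim\sqrt B$ for all $j$.*

*Proof.* Hypercontractivity lets us truncate at $\|v_l\|^2\lesssim B$. For $\lambda\ge B$, apply matrix Bernstein to the vectors $(\Sigma+\lambda I)^{-1/2}v_l$. Except with superpolynomially small probability, this gives $\pm(S-\Sigma)\preceq\epsilon(\Sigma+\lambda I)$ with $\epsilon\lesssim\sqrt{B/\lambda}$. Take $\lambda=\max(\lambda_j(\Sigma),B)$ and use Courant–Fischer. ∎

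**Lemma 2.** *The following hold w.h.p.*

1. *$K_{xx}\asymp1$ for all $x$.*
2. *The eigenvalues of $K$ on the range of $P_a$ are $\lambda_a(1+O(d^{-h_a}))$. Moreover, $\|KP_-\|\lesssim d^\beta$ and $\|\Phi_>\|^2\lesssim d^\beta$.*
3. *$V^{-1}\sum_x((KP_-)_{xx}-\tau)^2\lesssim d^{\beta-1}$.*

*Proof.* Given $z_x$, the squared norm of column $x$ of $\Phi$ or $\Phi_>$ is an average of $m\ge d$ independent polynomials. By concentration, these equal $\sum_kc_k^2+o(1)$ and $\tau$, the latter up to an error $\lesssim d^{-1/2}$. This proves item 1.

For item 2, first apply Lemma 1 to the functions $\sqrt{V/m}\,\phi(w_j^\top\cdot)\in L^2(z)$, with $B=O(V/m)$. Their Gram matrix is $V\,\mathbb E_z[\varphi\varphi^\top]$. Then apply it to the $\varphi_x$, given $W$, with $B=O(1)$. Each singular value of $\Phi$ therefore differs from its population value by $\lesssim d^{\beta/2}$. The same argument applies to $\Phi_>$.

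For item 3, the matrix $\Phi P_--\Phi_>=(\Phi-\Phi_>)-\Phi P_+$ has rank $O(V/d)$ and norm $\lesssim d^{\beta/2}$. Thus $|\Phi P_--\Phi_>|^2\lesssim d^{\beta-1}$. Now compare column norms, using $(KP_-)_{xx}=\|\Phi P_-e_x\|^2\le K_{xx}$. ∎

In particular $\operatorname{tr}K\asymp V$. Hence $\operatorname{rank}P_a=O(Vd^{-i_a})$, and for $\varsigma\le1/d$, w.h.p.
$$\varsigma\,|\Xi_t\Phi|\le Cd^{-1/2}.\tag{2}$$

### A.2 The unembeddings and the softmax

Define the seminorm $\operatorname{dg}(A)=\big(V^{-1}\sum_x\langle u_x,Ae_x\rangle^2\big)^{1/2}$. It is at most $2|A|$.

**Lemma 3.** *W.h.p., for all $A\in\mathbb R^{d\times V}$,*
$$\operatorname{dg}(AP_+)\le Cd^{-1/2}|A|,\qquad\operatorname{dg}(AKP_-)\lesssim d^{\beta/2}|A| .$$

*Proof.* Let $B$ be independent of $U$. Matrix Chernoff for the vectors $u_x\otimes Be_x$ gives, simultaneously for all $A$,
$$\operatorname{dg}(AB)^2\le C\big(\|B\|^2/d+\log d\cdot\max_x\|Be_x\|^2\big)|A|^2 .$$
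For $B=P_+$ we have $\|Be_x\|^2\le CK_{xx}d^{-\iota}$. For $B=KP_-$ we have $\|Be_x\|^2\le\|KP_-\|K_{xx}$. ∎

**Lemma 4.** *Fix $q\in(1,\kappa]$ and $C_0>0$, and put $\pi=C_0d^{-q}$. W.h.p., every $f$ with $\|\sigma(dU^\top f)\|_\infty\le\pi$ satisfies*
$$\|f\|\lesssim d^{-1/2},\qquad\|\Psi(f)-f\|\lesssim d^{-q/2},\qquad\|\nabla\Psi(f)-I\|\lesssim d^{(1-q)/2}.$$
*Moreover, for some $s\to\infty$, w.h.p. $\max_v\langle u_v,f\rangle\ge s\|f\|/\sqrt d$ for all $f\in\mathbb R^d$.*

*Proof.* Put $\zeta_v=\sqrt d\,u_v$, and write $\sqrt d\,f=\rho\hat f$ with $\|\hat f\|=1$. Under the softmax weights, $\zeta_v$ has mean $\sqrt d\,\Psi(f)$ and covariance $\nabla\Psi(f)$.

Choose $s$ so that $V\,\mathbb P(\mathcal N(0,1)>s)=d\log^3d$. By the VC bound, every half-space $\{\langle\zeta,\hat f\rangle>s\}$ contains between $1$ and $2d\log^3d$ of the $\zeta_v$. This proves the last claim.

Suppose first that $\rho\le s-1$. Put
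$$\chi(\zeta)=e^{\rho(\langle\zeta,\hat f\rangle-s)},\qquad\bar\chi=\min(\chi,1),\qquad Z=\sum_v\chi(\zeta_v),\qquad\bar Z=V\,\mathbb E\chi .$$
Every $\chi(\zeta_v)$ is at most $\pi Z$ and one is at least $1$, so $Z\ge1/\pi$. Let $\psi(\zeta)=\langle\zeta,e\rangle^j$, with $\|e\|=1$ and $j\in\{0,1,2\}$. Three estimates hold uniformly.

- We have $|\sum_v(\chi-\bar\chi)(\zeta_v)\psi(\zeta_v)|\lesssim d\pi Z$. Indeed, at most $2d\log^3d$ terms are nonzero. By a union bound, any matrix formed from that many $\zeta_v$ has squared norm $\lesssim d$.
- We have $|\sum_v(\bar\chi\psi)(\zeta_v)-V\,\mathbb E\bar\chi\psi|\lesssim\sqrt{d\bar Z}+d$. Indeed, $\bar\chi\le1$ and $\mathbb E\bar\chi\ge1/V$ give $\mathbb E|\bar\chi\psi|^l\le l!\,(C\log V)^l\,\mathbb E\bar\chi$. Apply Bernstein's inequality on a net for $(\rho,\hat f,e)$ of size $e^{O(d\log d)}$.
- We have $V\,\mathbb E(\chi-\bar\chi)|\psi|\le CVe^{-s^2/2}\int_0^\infty e^{-r}(1+(s+r)^2)\,dr\lesssim d$.

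The case $j=0$ gives $Z\asymp\bar Z$. All three errors are therefore $\lesssim\sqrt{d\pi}\,Z$. The Gaussian measure tilted by $\chi$ is $\mathcal N(\rho\hat f,I)$, and $\rho\le\sqrt{2\log V}$. The stated bounds follow.

At $\rho=s-1$ we have $\bar Z=Ve^{(1-s^2)/2}\lesssim d$, which contradicts $\bar Z\asymp Z\ge1/\pi$. The largest softmax probability increases with $\rho$, so larger $\rho$ are impossible too. ∎

**Lemma 5.** *Let $X_1,\dots,X_n$ be identically distributed bounded-degree polynomials in independent Gaussian or spherical vectors, with $n$ polynomial in $d$. If $n^{-1}\sum_jX_j^2\le B^2$ w.h.p., then $\max_j|X_j|\lesssim B$ w.h.p.*

*Proof.* By hypercontractivity and Paley–Zygmund, $n^{-1}\sum_jX_j^2$ is at least half its mean with probability bounded below. Hence $\mathbb EX_1^2\le2B^2$. Hypercontractive tails and a union bound finish the proof. ∎

## B Proof of Theorem 1

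### B.1 The schedule

We keep a number $y_a$ for each cluster, initially $i_a/2$. It will bound the exponent of $|R_tKP_a|$. Each step is chosen as follows.

1. Set $\theta=1/2$ and scan the clusters in a fixed order of nondecreasing level. Whenever $y_a\ge\theta$, *select* $a$ and set $\theta=\max(y_a,h_a)$.
2. If nothing is selected, take the final step, with $\eta=1$.
3. Otherwise let $a$ be the last cluster selected. Take $\eta=1/\lambda_a$ and update
$$y'_a=\theta-h_a,\qquad y'_b=y_b+(i_b-i_a)_+\quad(b\ne a).$$

**Lemma 6.** *The rule stops after a number $T$ of steps independent of $d$. At every non-final step and for every $b$,*
$$\max(y_b,\tfrac12)\le\theta\le i_a-\tfrac\iota2,\qquad y'_b-i_b\ge\max(0,\theta-h_\star)-i_a .\tag{3}$$
*In the rank-one cases, $T$ depends only on $\kappa$, and $\log T\le(1+o_\kappa(1))\sqrt{8\kappa}$.*

*Proof.* We maintain, for all $b,b'$,
$$0\le y_b\le i_b-\iota/2,\qquad y_{b'}-y_b\le h_\star+(i_{b'}-i_b)_+ .\tag{4}$$
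Both hold initially. View an update as first *raising* $y_a$ to $\theta=\max(y_a,h_a)$. This preserves (4), because $h_a\le\min(h_\star,i_a-\iota/2)$. Since $\theta$ never decreases during a scan, now $y_a=\theta=\max_by_b$.

The second part of (4), with $b'=a$, gives $y'_b\ge\theta-h_\star+i_b-i_a$ for $b\ne a$. Nonnegativity gives $y'_b\ge i_b-i_a$. Both bounds also hold for $b=a$, which proves (3).

If $i_{b'}\ge i_a$, then $y'_{b'}\le\theta+i_{b'}-i_a$. Together with (3), this gives (4) for $b'$. If $i_{b'}<i_a$, then $y_{b'}$ is unchanged. Only $y_a$ decreases, and $y_{b'}-y'_a\le h_a$. So (4) is preserved.

A step at $a$ lowers $y_a$ by a net amount of at least $\min(h_a,1/2)$. Only steps at strictly lower levels increase it. Termination follows by induction on the level.

In the rank-one cases, there is one cluster at each level $\iota,\iota+1,\dots,\kappa$, with $1<\iota<2$. Let $n_i$ count the steps at level $i$. Then $n_\iota=2$, and $n_i\le i+2\sum_{l\ge1}l\,n_{i-l}$ at the other levels. So $n_i$ is bounded for bounded $i$, uniformly in $\kappa$.

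For large $i$ we account for the raises. Consider a positive raise at level $i$, and suppose the previous selection in that scan was $i-l$. Then $y_i\ge h_{i-l}$, so the raise is at most $l/2$. After the step, $y_i$ stays at zero until the next step at a lower level. The lower values do not change in the meantime, so that step is at level $i-l$. Distinct raises at $i$ are thus charged to distinct lower steps. A raise with no previous selection occurs at most once and is at most $i/2$.

Split the raises according to whether $l\le i^{3/4}$. Since $y_i$ ends nonnegative,
$$n_i\Big(h_i-\frac{i^{3/4}}2\Big)\le i+\sum_{l\ge1}l\,n_{i-l}+\frac12\sum_{l>i^{3/4}}l\,n_{i-l}.\tag{5}$$

Fix $\gamma>\sqrt8$, and suppose $n_j\le Be^{\gamma\sqrt j}$ for $j<i$, with $B\ge1$. Use $\sqrt{i-l}\le\sqrt i-l/(2\sqrt i)$ and $\sum_lle^{-\alpha l}\le\alpha^{-2}$. As $i\to\infty$, the right side of (5) is at most $Be^{\gamma\sqrt i}\,i\,(4/\gamma^2+o(1))$. The coefficient of $n_i$ is $i(1/2-o(1))$, and $4/\gamma^2<1/2$. So the induction closes with $B=B(\gamma)$, and $T\le1+B\kappa e^{\gamma\sqrt\kappa}$. ∎

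### B.2 Analysis of the iterates

We first analyze a surrogate run, in which $\sigma$ is replaced by its Taylor polynomial at $0$ of a large constant order $\ell$. For $\|v\|_\infty\le1/4$, the $\ell_1$ error of this polynomial is $O(\|v\|_\infty^{\ell+1})$. This is Cauchy's estimate for $\zeta\mapsto\sigma(\zeta v)$ on $|\zeta|\le1/(2\|v\|_\infty)$.

The entries of $U^\top H_t$ are now polynomials of bounded degree in the underlying random vectors. By symmetry among facts, the diagonal entries are identically distributed, and so are the off-diagonal ones. Lemma 5 thus applies to both.

We prove by induction that w.h.p., for $t\le T-1$ and the current values $y_b$,
$$\|dU^\top F_t\|_{\max}\lesssim d^{(1-\iota)/2},\qquad|R_tP_b|\lesssim d^{y_b-i_b}\quad\text{for all }b.\tag{6}$$
Under the first bound, the Taylor error is below any prescribed power of $1/d$ once $\ell$ is large. We absorb it into the other errors. At $t=0$ we have $F_0=0$ and $|R_0P_b|\le|UP_b|+\|\Psi(0)\|\lesssim d^{-i_b/2}$.

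**The update.** Assume (6) at time $t$, and put $\bar y=\max_by_b$. The logit bound and the singular values of $U$ give $|F_t|\lesssim d^{-\iota/2}$. Lemma 4 with $q=\kappa$ then gives $|R_t-U|\lesssim d^{-\iota/2}$. Decompose
$$H_t=R_tKP_++UKP_-+(R_t-U)KP_-+\varsigma\,\Xi_t\Phi .\tag{7}$$
Since $\mathbb E_U|UKP_-|^2=\operatorname{tr}(K^2P_-)/V\lesssim d^\beta$, we obtain $|H_t|\lesssim d^{\bar y}+d^{\beta/2}$. We claim that
$$\|U^\top H_t-\tau I\|_{\max}\lesssim d^{\bar y-1/2}+d^{(\beta-1)/2}.\tag{8}$$

By Lemma 5, it suffices to bound root mean squares. Off the diagonal, the root mean square is at most $C\|U\|\|H_t\|_F/V\le C|H_t|/\sqrt d$.

On the diagonal, Lemma 3 bounds the first and third terms of (7) by $d^{\bar y-1/2}$ and $d^{(\beta-\iota)/2}$, up to logarithms. The fourth is covered by (2). For the second, independence of $U$ and $K$ gives
$$|\langle u_x,UKP_-e_x\rangle-(KP_-)_{xx}|\lesssim d^{-1/2}\|KP_-e_x\|\lesssim d^{(\beta-1)/2}.$$
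Item 3 of Lemma 2 completes the proof of (8).

**A non-final step.** Here $\eta_t\asymp d^{-i_a}$. By (3) and (8), each logit changes by $\lesssim d^{1/2+\theta-i_a}\le d^{(1-\iota)/2}$. This is the first part of (6) at time $t+1$.

All logits on the segment from $F_t$ to $F_{t+1}$ are therefore $o(1)$. Integrating the Jacobian bound of Lemma 4, with $q=\kappa$, and using (2) gives
$$R_{t+1}=R_t(I-\eta_tK)+E,\qquad|E|\lesssim d^{\theta-h_\star-i_a}+d^{-i_a}.$$
By (3), $|E|\lesssim d^{y'_b-i_b}$ for every $b$. By Lemma 2, the norm of $I-\eta_tK$ is $O(d^{-h_a})$ on the range of $P_a$, and $O(d^{(i_b-i_a)_+})$ on the range of $P_b$. The second part of (6) follows.

**The final step.** Now $\bar y<1/2$ and $\eta=1$. By (6) and (8), the final logit matrix equals $d\tau I$ up to an entrywise error $o(d)$. Every fact is stored.

**Removing the surrogate.** The true $\Psi$ is globally $4d$-Lipschitz, $\|K\|=O(V)$, and $\eta_t\le1$. Over $T$ steps, the Taylor errors are thus amplified by at most $d^C$, with $C$ independent of $\ell$. For large $\ell$, the true and surrogate logits differ by $o(1)$ throughout. Together with Lemma 6, this proves Theorem 1. ∎

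## C Lower Bound

### C.1 Accuracy requires small interference

**Lemma 7.** *There is $\varepsilon_0>0$, depending only on $\deg\phi$, such that w.h.p. every $F\in\mathbb R^{d\times V}$ of accuracy at least $1-\varepsilon_0$ satisfies $|FP_+|\le C\sqrt d\,|FP_-|$.*

*Proof.* Let $v$ lie in the range of $P_+$. Then $v=\Phi^\top\alpha$ with $\|\alpha\|\le Cd^{-\iota/2}\|v\|$, so $\|\Phi_>^\top\alpha\|=o(\|v\|)$. Up to this error, $v=(\psi(z_x))_x$. Here $\psi$ belongs to a fixed space of dimension $O(V/d)$, consisting of polynomials of degree at most $\deg\phi$.

Normalize so that $\mathbb E\psi^2=1$. Lemma 1 gives $\sum_x\psi(z_x)^2\le2V$, uniformly in $\psi$. Hypercontractivity and Paley–Zygmund give $\mathbb P(|\psi|\ge1/2)\ge3\varepsilon_0$ for a suitable $\varepsilon_0$. By the VC bound, every such $\psi$ has $|\psi(z_x)|\ge1/2$ for at least $2\varepsilon_0V$ tokens. Hence $\|v_S\|\ge c\|v\|$ for every set $S$ of at least $(1-\varepsilon_0)V$ coordinates.

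Let $S$ be the set of correctly decoded tokens, and apply this to each row of $FP_+$. For $x\in S$, Lemma 4 gives $\langle u_x,Fe_x\rangle\ge s\|Fe_x\|/\sqrt d$. Together with Lemma 3,
$$\frac s{\sqrt d}\big(c|FP_+|-|FP_-|\big)\le\operatorname{dg}(F)\le\frac C{\sqrt d}|FP_+|+2|FP_-| .$$
Since $s\to\infty$, the claim follows. ∎

### C.2 Long steps are necessary

From now on, a *level* is a number $i=\kappa-k$ with $k$ an integer and $1\le k<\kappa-1$. For a given level, put $\lambda=\Lambda_k\asymp d^i$. Let $P$ and $Q$ be the spectral projectors of $K$ for $[\lambda/2,2\lambda]$ and $[0,2\lambda]$. Only degrees below $k$ have population eigenvalues above $\lambda$. So Lemma 2 gives, w.h.p.,
$$\operatorname{rank}P\asymp d^k,\qquad\operatorname{rank}(I-Q)=O(d^{k-1}),\qquad|UP|\asymp d^{-i/2}.$$

Call step $t$ *tuned to $i$* if $\eta_t\lambda\in[1/4,4]$, and put $g_t=\max(1,\eta_t\lambda)$. For a step not tuned to $i$, and any $A$,
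$$|A(I-\eta_tK)P|\ge\tfrac14g_t|AP|,\qquad|A(I-\eta_tK)Q|\le2g_t|AQ| .\tag{9}$$

**Lemma 8.** *Let $8\le q\le\kappa$ and $\varsigma\le1/d$. W.h.p., the following holds. Suppose all predicted probabilities before the last step are at most $C_0d^{-q}$, and the final accuracy is at least $1-\varepsilon_0$. Then some non-final step has $\eta_t>d^{-4}$, and every level $i\in(7,q)$ has a non-final step tuned to it.*

*Proof.* For $t\le T-1$, Lemma 4 gives $|F_t|\lesssim d^{-1/2}$ and $|R_t-(U-F_t)|\lesssim d^{-q/2}$. With (2), at every level $i<q$ we get
$$H_tP=(U-F_t)KP+E_t,\qquad|E_t|=o(\lambda d^{-i/2}).\tag{10}$$

Suppose all non-final steps are at most $d^{-4}$, and take the level $i\in(3,4)$. Then $\eta_t\lambda=o(1)$ for these steps, so (10) gives $|F_tP|=o(d^{-i/2})$ for $t\le T-1$. Put $\bar\eta=\sum_{t<T}\eta_t$, which is positive because the accuracy is. Summing (10) gives $|F_TP_+|\ge|F_TP|\ge c\bar\eta d^{i/2}$. On the other hand, $|R_t|\le4$ gives $|F_TP_-|\le C\bar\eta d$. Since $i>3$, this contradicts Lemma 7.

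Now suppose that no non-final step is tuned to some level $i\in(7,q)$. By (9), (10) and induction,
$$|(U-F_{t+1})P|\ge\tfrac15g_t|(U-F_t)P|\qquad(t\le T-2).$$
One of these steps has $g_t\ge cd^{i-4}$, so $|(U-F_{T-1})P|\ge cd^{i/2-4}$. Since $i>7$, this contradicts $|UP|+|F_{T-1}|\lesssim d^{-1/2}$. ∎

**Proof of Theorem 2(b).** Take $q=\kappa$ and $C_0=e^2$. There are $\lfloor\kappa\rfloor-7$ levels above $7$, and each needs its own step. Adding the step larger than $d^{-4}$ and the final step gives $T\ge\lfloor\kappa\rfloor-5>\kappa-6$. ∎

### C.3 Amplification between tuned steps

Let $\varsigma=d^{-\nu}$. We need two preliminary observations about early-phase runs.

First, w.h.p. every non-final step satisfies $\eta_t\le2d^{\nu+1}$. Given the past, the $(1,1)$ entry of $H_t$ is Gaussian with variance $\varsigma^2K_{11}$, so w.h.p. its absolute value is at least $\varsigma/d$. The entries of $F_t$ and $F_{t+1}$ are at most $1$ in absolute value by Lemma 4.

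Second, if $f$ and $f'$ both have all predicted probabilities at most $d^{-8}$, then
$$\|\Psi(f)-\Psi(f')-(f-f')\|\lesssim d^{-3}\|f-f'\| .\tag{11}$$
When $\|f-f'\|\ge1/d$, this follows from $\|\Psi(f)-f\|\lesssim d^{-4}$ and the same bound for $f'$. Otherwise the logits change by at most $2$ along the segment. The probabilities there stay below $e^4d^{-8}$, so the Jacobian bound of Lemma 4 applies.

**Lemma 9.** *W.h.p., if the run is early-phase, then for every level $i$ and every interval $J$ of non-final steps, none tuned to $i$,*
$$\prod_{t\in J}g_t\le d^{\,i+\nu-1/2}.$$

*Proof.* There are boundedly many pairs $(i,J)$, so fix one, with $J=[t_0,t_1)$. After dropping initial steps with $g_t=1$, it suffices to treat violations with $g_{t_0}=\eta_{t_0}\lambda$.

Let the columns of $O$ be an orthonormal basis of the range of $\Phi P$. Then $\xi=\Xi_{t_0}O$ is standard Gaussian in dimension $n=d\operatorname{rank}P\asymp d^{k+1}$. Fix the embeddings, $U$, $W$, and all noise except $\xi$. Let $\mathcal B$ be the set of $\xi$ for which:

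- the run is early-phase and has such a violation on $J$;
- its non-final steps are at most $2d^{\nu+1}$;
- the bound (2) holds at every step.

We show that $\mathcal B$ has Gaussian measure $o(1)$.

Label each $\xi\in\mathcal B$ by the step sizes on $J$ and the coordinates of $F_t(I-Q)$ for $t\in J$. Take these coordinates in an orthonormal basis of the range of $I-Q$, and round everything to precision $d^{-B}$ for a large constant $B$. This records $O(d^k)$ polynomially bounded numbers. So there are $e^{O(d^k\log d)}=e^{o(n)}$ labels.

Suppose $\xi,\xi'$ have the same label and $\|\xi-\xi'\|_F\ge\sqrt n/10$. Let $\Delta_t=F_t-F'_t$ be the difference of their runs. Rounding produces errors $O(d^{C-B})$ below, with $C$ independent of $B$. We choose $B$ so that these are negligible compared with $d^{-i-\nu}$.

The two runs agree through time $t_0$. Up to rounding,
$$\Delta_{t_0+1}=\eta_{t_0}\varsigma\,(\xi-\xi')O^\top\Phi .$$
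The rows of $O^\top\Phi$ span the range of $P$, and its singular values are at least $\sqrt{\lambda/2}$. Since $\lambda n\asymp dV$,
$$|\Delta_{t_0+1}P|\ge c\,g_{t_0}d^{1/2-i-\nu},\qquad|\Delta_{t_0+1}Q|\le2|\Delta_{t_0+1}P| .$$

For later $t\in J$, equations (1) and (11) give, up to rounding,
$$\Delta_{t+1}=\Delta_t(I-\eta_tK)-\eta_tE_tK,\qquad|E_t|=o(|\Delta_t|).$$
The common label makes $\Delta_t(I-Q)$ negligible. Also $\|\eta_tKQ\|\le2g_t$. So (9) yields
$$|\Delta_{t+1}Q|\le3g_t|\Delta_tQ|,\qquad|\Delta_{t+1}P|\ge\tfrac14g_t|\Delta_tP|-o(g_t)|\Delta_tQ| .$$
By induction, $|\Delta_tQ|\le2\cdot15^{t-t_0}|\Delta_tP|$ and $|\Delta_{t+1}P|\ge\frac15g_t|\Delta_tP|$. Hence
$$|\Delta_{t_1}|\ge c\,d^{1/2-i-\nu}\prod_{t\in J}g_t\ge c .$$
But $t_1\le T-1$, so Lemma 4 gives $|\Delta_{t_1}|\lesssim d^{-1/2}$. This is a contradiction.

Each label class therefore lies in a ball of radius $\sqrt n/10$. Such a ball has Gaussian measure at most $(\sqrt e/10)^n\le e^{-n}$. Summing over the $e^{o(n)}$ labels proves the lemma. ∎

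### C.4 Proof of Theorem 2(a)

Work on the events above, and suppose the run is early-phase with accuracy at least $1-\varepsilon_0$. We may assume $\kappa>\nu+15$, since otherwise the claim is vacuous for large $C_\nu$.

For each non-final step put $s_t=\max(0,-\log_d\eta_t)$. Define the convex functions
$$A(i)=\sum_{t\le T-2}(i-s_t)_+,\qquad G(i)=A(i)-i-\nu .$$
Let $n_i$ count the non-final steps tuned to level $i$. They cut the other non-final steps into at most $n_i+1$ intervals, so Lemma 9 gives
$$A(i)\le(n_i+1)(i+\nu-\tfrac12)+o(1).$$
A step tuned to $i$ has $s_t=i+o(1)$. Therefore, at every level and for large $d$,
$$G(i+1)-2G(i)+G(i-1)=\sum_{t\le T-2}(1-|i-s_t|)_+\ge n_i-o(1)\ge\frac{G(i)}{i+\nu}.\tag{12}$$

Lemma 8 with $q=8$ supplies two distinct non-final steps, one with $s_t\le4$ and one with $s_t\le8$. Hence $G(i)\ge i-\nu-12$. Let $i_1$ be the level in $(\nu+13,\nu+14]$, so that $G(i_1)\ge1$. Put $\omega_i=(i+(\nu+14)^2)^{-1/2}$. Convexity and $G(0)<0$ give
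$$G(i_1-1)\le(1-1/i_1)\,G(i_1)\le\frac{G(i_1)}{1+\omega_{i_1}} .$$

Whenever $G(i)>0$ and $G(i-1)\le G(i)/(1+\omega_i)$, inequality (12) gives
$$G(i+1)\ge\Big(2+\omega_i^2-\frac1{1+\omega_i}\Big)G(i)\ge(1+\omega_i)\,G(i).$$
Since $\omega_i$ decreases, this propagates through the levels $i_1,i_1+1,\dots,\kappa-1$. We conclude that
$$T\kappa\ge G(\kappa)\ge\prod_{i=i_1}^{\kappa-1}(1+\omega_i)\ge\exp\big(2\sqrt\kappa-O_\nu(\log\kappa)\big).$$
Thus $\log T\ge2\sqrt\kappa-C_\nu\log\kappa$. ∎
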